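# Hard Example Mining with Randomly Sampled Violators: Tight Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard example mining trains a model on a cache, adds a random example that the model violates, and trains again. We determine its worst-case rate for convex problems with hard constraints in every fixed dimension $d$. The violation probability reaches $\varepsilon$ after $O(\log^d(1/\varepsilon))$ updates and $O(1/\varepsilon)$ sampled examples in expectation, even if only $d$ examples are stored. Both orders are optimal for the hard-margin support vector machine. The result also shows that the Random-Edge simplex method takes $O(\log^d n)$ expected pivots on simple polytopes with $n$ facets in dimension $n-d$. This matches a known lower bound, and to our knowledge it was open for every $d\ge3$.

## 1 Introduction

We consider learning problems in which each example $z\in Z$ restricts the parameter $w$ to a set $C_z$. Training on a finite set $S\subseteq Z$ means solving

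$$v(S):=\min_w\{f(w)\;:\;w\in C_z\ \text{ for all } z\in S\}.\tag{1}$$

We make two assumptions for every finite $S$:

1. Problem (1) has a unique minimizer $w(S)$.
2. Some $B\subseteq S$ with $|B|\le d$ satisfies $w(B)=w(S)$. We call such a set a *basis* of $S$.

By Helly's theorem, both hold when $f$ is strongly convex on $\mathbb R^d$, the sets $C_z$ are closed and convex, and (1) is always feasible. Examples are drawn from an arbitrary distribution $\mu$. The *violators* and the *violation probability* of $S$ are

$$V(S):=\{z: w(S)\notin C_z\},\qquad p(S):=\mu(V(S)).\tag{2}$$

All maps are assumed measurable, and $[n]:=\{1,\dots,n\}$.

Our running example is the hard-margin support vector machine (SVM). Here $z=yx\in\mathbb R^d$ for a labelled point $(x,y)$, $f(w)=\frac12\|w\|_2^2$, and $C_z=\{w:\langle z,w\rangle\ge1\}$. A basis consists of support vectors, and $p(S)$ bounds the classification error from above.

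A common way to train on a large source of data is to maintain a small cache $S$, insert violators, and retrain. Versions of this loop are called chunking (Boser et al., 1992), bootstrapping (Sung and Poggio, 1998) and hard example mining (Felzenszwalb et al., 2010). Often only the support vectors are retained (Syed et al., 1999). We ask how many updates the loop needs when it inserts one random violator at a time.

For linear programs with only a basis retained, the loop is the Random-Edge simplex method. Gärtner et al. (2003) analyzed the case $d=2$. Milatz (2018) proved an $\Omega(\log^d n)$ lower bound for $n$ constraints and every fixed $d$, leaving the upper bound open. We know of no earlier polylogarithmic upper bound for any $d\ge3$. Table 1 lists these results.

Table 1: Expected costs for fixed $d$. For a uniform distribution on $n$ examples, take $\varepsilon=1/(2n)$.

| Setting | Updates | Sampled examples | Reference |
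|---|---|---|---|
| Linear programs, $d=2$, basis retained | $\Theta(\log^2 n)$ | $\Theta(n)$ | Gärtner et al. (2003) |
| Linear programs, basis retained | $\Omega(\log^d n)$ | - | Milatz (2018) |
| Problem (1), bounded cache or no eviction | $\Theta(\log^d(1/\varepsilon))$ | $\Theta(1/\varepsilon)$ | This paper |

**Our contributions** Our main contribution is the pair of upper bounds in the last row of Table 1 (see §3). They need no margin, general position or bound on the bit length. They also allow the sampling weight of a violator to depend on the size of its violation, provided the weight is bounded away from zero.

Our second contribution is to apply these bounds to online learning, to PAC learning with $d$ stored examples, and to Random-Edge (see §4).

Our third contribution is two lower bounds for the SVM (see §5). The exponent $d$ is necessary even if nothing is ever evicted. Moreover, mining only misclassified examples, or only the worst violator, can be exponentially slower already in $\mathbb R^3$.

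Appendix A contains the proofs.

## 2 Related Works

Two design choices specify the procedure that we study, which is given as Algorithm 1.

**Definition 1** (Cache rule). *Given a cache $S$ and $z\in V(S)$, a cache rule returns $U(S,z)\subseteq S\cup\{z\}$ with $w(U(S,z))=w(S\cup\{z\})$. We allow two kinds. A bounded rule has caches of size at most $m\ge d$, including the initial cache. The keep-all rule is $U(S,z)=S\cup\{z\}$, and for it we set $m:=d$ in all constants.*

**Definition 2** (Sampling weight). *A sampling weight with floor $\kappa>0$ is a function $a(w,z)\in[\kappa,1]$.*

The choice $a\equiv1$ samples from $\mu$ conditioned on $V(S)$. Another choice is the hinge loss clipped to $[\kappa,1]$.

### 2.1 Methods that use more history

Training on all of the first $N$ examples gives expected violation probability at most $d/(N+1)$, by the leave-one-out argument (see, e.g., Calafiore and Campi, 2005). The same symmetry underlies the algorithm of Seidel (1991). It fails for a mined cache, because an example that was skipped or evicted can become a violator later.

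Clarkson (1995) reweights constraints according to their past violations. His algorithm solves $O(d\log n)$ subproblems of size $O(d^2)$ in expectation. It is a different procedure, and its dependence on $d$ is far better than that of Algorithm 1.

### 2.2 Methods that keep a cache

Felzenszwalb et al. (2010) prove that their mining procedure terminates on a finite data set. Tsochantaridis et al. (2005) bound the number of generated constraints in terms of norms and a tolerance on the size of the violations. Our bounds concern the probability of a violation of any size.

Floyd (1989) gave PAC learners that store a fixed number of examples for special concept classes. Ameur et al. (1996) did so for classes with a compression scheme, with the compression size appearing as an exponent in the sample size.

---

**Algorithm 1:** Mining with randomly sampled violators

**Initialize:** a cache $S$, a cache rule $U$, a sampling weight $a$

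**For** $t=1,2,\dots$ **do**

1. Draw $z_t\sim\mu$ independently of the past.
2. If $z_t\in V(S)$, then with probability $a(w(S),z_t)$ perform the *update* $S\leftarrow U(S,z_t)$.

---

## 3 Convergence in fixed dimension

For the analysis, let the examples arrive at the times of a Poisson process of rate one. For measurable $H\subseteq Z$, the *$H$-process* is Algorithm 1 with all arrivals outside $H$ ignored. Put $p_H(S):=\mu(V(S)\cap H)$. An update is *$\delta$-light* if the cache it produces has $p_H\le\delta$.

The first lemma says that light updates cannot continue at a constant rate on the time scale $1/\delta$.

**Lemma 3.** *For every $\eta\in(0,1)$ there is an integer $K=K(d,m,\eta)$ with the following property. Fix any $H$, any $\delta>0$ and any initial cache. Among the $K$ intervals $((k-1)/\delta,\,k/\delta]$, $k\in[K]$, the expected number that contain a $\delta$-light update of the $H$-process is at most $\eta K$.*

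We will show that light updates do continue at such a rate until the violation probability halves. This uses an induction on the following quantity.

**Definition 4** (Rank). *A cache is reachable from $(S,H)$ if it is obtained from $S$ by zero or more updates with examples in $H$. The pair $(S,H)$ has rank at most $r$ if there are $d-r$ pairwise disjoint subsets of $Z\setminus H$, each of which meets every basis of every reachable cache.*

Every pair has rank at most $d$. A rank bound for $(S,H)$ is inherited by $(S',H)$ whenever $S'$ is reachable.

**Lemma 5.** *Suppose that $(S,H)$ has rank at most $r$ and that $W:=V(S)\cap H$ is nonempty. Then $r\ge1$. If $S'$ is obtained from $S$ by one or more updates with examples in $H$, then $(S',H\setminus W)$ has rank at most $r-1$.*

Let $N_\varepsilon$ and $T_\varepsilon$ be the numbers of examples drawn and updates made by Algorithm 1 until $p(S)\le\varepsilon$ holds for the first time.

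**Theorem 6.** *There is $C_1=C_1(d,m,\kappa)$ such that, for every $\mu$, every initial cache and every $\varepsilon\in(0,1)$,*
$$\mathbb E[N_\varepsilon]\le C_1/\varepsilon.$$

**Theorem 7.** *There is $C_2=C_2(d,m,\kappa)$ such that, under the same conditions,*
$$\mathbb E[T_\varepsilon]\le C_2\,\lceil\log_2(1/\varepsilon)\rceil^{d}.$$

**Remark 8.** *The constants produced by our proof grow more than exponentially in $d$. The theorems settle the dependence on $\varepsilon$ for each fixed $d$, and we do not determine the best constants. Soft-margin objectives are outside our setting.*

**Comparison with earlier analyses** Several of our tools are classical.

**Remark 9.** *That a better basis must contain a violator is central to Clarkson (1995), and induction on a dimension parameter appears in Seidel (1991) and Matoušek et al. (1996). We also use the sampling argument of Clarkson and Shor (1989) and the first-moment bound for increasing subsequences (see Hammersley, 1972). The new ingredient is Lemma 3. Its proof finds a gap in the ages of the basis elements, which makes it possible to compare the dependent sequence of caches with independent samples.*

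## 4 Applications

In this section $a\equiv1$ and $m=d$, so all constants depend only on $d$.

### 4.1 Online learning with support vectors only

With $a\equiv 1$, every prediction mistake of the SVM causes an update. The next result therefore bounds the mistakes of an SVM that discards everything except a basis.

**Corollary 10.** *The expected number of updates during the first $N$ examples is at most $2C_2\lceil\log_2(2N)\rceil^d+1$.*

### 4.2 PAC learning with $d$ stored examples

The learner cannot observe $p(S)$, but one counter is enough to decide when to stop.

**Corollary 11.** *Let $\varepsilon,\beta\in(0,1)$ and $L:=\lceil\frac2\varepsilon\ln\frac{4(2C_1+1)}{\beta}\rceil$. Stop Algorithm 1 after $L$ consecutive examples without an update. It draws at most $2(2C_1+1)L$ examples in expectation, and its final cache has $p(S)\le\varepsilon$ with probability at least $1-\beta$.*

Thus homogeneous halfspaces in fixed dimension are properly learnable from $O(\varepsilon^{-1}\log(2/\beta))$ examples in expectation, with only $d$ examples stored between arrivals.

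### 4.3 The Random-Edge simplex method

Consider $\min\{c^\top x:Ax=b,\ x\ge0\}$, where $A\in\mathbb R^{d\times n}$ has rank $d$. Assume that the optimum is finite and that every basic feasible solution is nondegenerate. This covers optimization over a simple polytope with $n$ facets in dimension $n-d$. Random-Edge chooses the entering variable uniformly among those with negative reduced cost.

**Corollary 12.** *From any feasible basis, Random-Edge makes at most $C_2\lceil\log_2(2n)\rceil^d$ pivots in expectation.*

Together with the lower bound of Milatz (2018), this shows that the worst case is $\Theta(\log^d n)$ for every fixed $d$.

## 5 Lower bounds

The order $1/\varepsilon$ in Theorem 6 is necessary, as a single violator of probability $2\varepsilon$ shows. The next theorem shows that the exponent in Theorem 7 is also necessary, even for the keep-all rule.

**Theorem 13.** *Let $d\ge1$ and $0<\varepsilon\le2^{-4d}$. There is a separable, finitely supported distribution in $\mathbb R^d$ on which Algorithm 1 for the SVM, with $a\equiv1$, an empty initial cache and any cache rule, satisfies*
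$$\mathbb E[T_\varepsilon]\ge\frac1{d+1}\left(\frac{\log_2(1/\varepsilon)}{8d}\right)^d.$$

At $\varepsilon=2^{-16d}$ this is $2^d/(d+1)$. Hence no bound polynomial in $d$ and $\log(1/\varepsilon)$ is possible.

It also matters that every violator has a chance of being selected.

**Proposition 14.** *For every $n$ there are $n$ examples in $\mathbb R^3$ and an initial cache of three further examples, jointly separable, with the following property. If the SVM always inserts a misclassified example, or always inserts one of largest hinge loss, it needs $n$ updates to classify all examples correctly.*

On the same instance, uniformly random violators need $O(\log^3 n)$ expected updates by Theorem 7.

# A Proofs

We use three consequences of (1).

- **(F1)** If $A\subseteq S$ and $S\cap V(A)=\emptyset$, then $w(S)=w(A)$, because $w(A)$ is feasible for $S$. In particular, $B\subseteq A\subseteq S$ and $w(B)=w(S)$ imply $w(A)=w(S)$.
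- **(F2)** Every update strictly increases $v$. The new solution is feasible for the old cache and differs from its unique minimizer.
- **(F3)** If $v(B)>v(S)$, then $B\cap V(S)\ne\emptyset$. Otherwise $w(S)$ would be feasible for $B$.

## A.1 Proof of Lemma 3

**Lemma 15.** *Fix a finite set $O\subseteq Z$ and $\ell\ge1$. Let $P$ be the arrivals in $H$ during an interval of length $\ell/\delta$, and put*
$$\mathcal C(O,P):=\{v(O\cup G):G\subseteq P,\ p_H(O\cup G)\le\delta\}.$$
*Then $\mathbb E|\mathcal C(O,P)|\le e\,\ell^d$.*

*Proof.* By (F1) and the existence of bases, it suffices to consider $|G|\le d$. Order these sets by size, and then lexicographically by arrival times. Call $G$ *canonical* if $p_H(O\cup G)\le\delta$ and $G$ is the first set that gives the minimizer $w(O\cup G)$. There are at least $|\mathcal C(O,P)|$ canonical sets.

Every set that gives this minimizer avoids $V(O\cup G)$. So whether $G$ is canonical depends only on $G$ and on the arrivals outside $V(O\cup G)$.

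Colour each arrival red independently with probability $1/\ell$, and let $R$ be the red arrivals. Call a canonical set $G$ *exposed* if $G\subseteq R$ and $R\cap V(O\cup G)=\emptyset$. An exposed set has $w(O\cup G)=w(O\cup R)$ by (F1). Hence at most one set is exposed.

We use the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4). For a Poisson process $P$ with finite intensity $\lambda$ and a measurable $g\ge0$,
$$\mathbb E\sum_{G\subseteq P,\,|G|=k}g(G,P\setminus G)=\frac1{k!}\int\mathbb E\,g(\{\xi_1,\dots,\xi_k\},P)\,\lambda^k(d\xi).$$
Apply it to the coloured process, for $0\le k\le d$, to count canonical sets and exposed sets.

In the integral, fix the examples and times of $G$, with $p_H(O\cup G)\le\delta$. The number of red arrivals in $V(O\cup G)$ is Poisson with mean $p_H(O\cup G)/\delta\le1$. It is independent of the arrivals outside $V(O\cup G)$, and so of the event that $G$ is canonical. Requiring $G$ to be red contributes the factor $\ell^{-k}$. Therefore
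$$1\ge\mathbb E[\#\text{exposed}]\ge e^{-1}\ell^{-d}\,\mathbb E[\#\text{canonical}].\qquad∎$$

**Lemma 16.** *Let $\mathcal C_1,\dots,\mathcal C_n$ be i.i.d. finite random subsets of $\mathbb R$ with $\mathbb E|\mathcal C_1|\le\Lambda$, where $\Lambda\ge1$. Let $J$ be the largest $k$ for which there are $i_1<\dots<i_k$ and $c_1<\dots<c_k$ with $c_j\in\mathcal C_{i_j}$. Then $\mathbb E[J]\le5\sqrt{n\Lambda}$.*

*Proof.* Fix $k$ indices. By independence and symmetry, the expected number of strictly increasing selections from their sets is at most $\Lambda^k/k!$. Hence
$$\Pr(J\ge k)\le\binom nk\frac{\Lambda^k}{k!}\le\left(\frac{e^2n\Lambda}{k^2}\right)^k.$$
This is at most $2^{-k}$ for $k\ge4\sqrt{n\Lambda}$. Summing over $k$ gives $\mathbb E[J]\le4\sqrt{n\Lambda}+1$. ∎

*Proof of Lemma 3.* Define
$$\ell_0:=1,\qquad\Lambda_j:=2^me\,\ell_j^d,\qquad n_j:=\lceil25d^2\Lambda_j/\eta^2\rceil,\qquad\ell_{j+1}:=n_j\ell_j,$$
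and set $K:=\ell_d$. For $0\le j\le d$, partition $(0,K/\delta]$ into *level-$j$ blocks* of length $\ell_j/\delta$. Each block of level $j+1$ has $n_j$ children of level $j$.

For a cache $S$, let $\mathcal O(S)$ be the family of all subsets of $S$ under a bounded rule, and $\{S\}$ under the keep-all rule. In both cases $|\mathcal O(S)|\le2^m$.

Let $I$ be a block of level $j<d$, let $P_I$ be its arrivals in $H$, and let $S_0$ be the cache at the start of its parent. Put
$$\mathcal C_I:=\bigcup_{O\in\mathcal O(S_0)}\mathcal C(O,P_I).$$
Call $I$ *marked* if some update during $I$ produces a cache whose value lies in $\mathcal C_I$.

*Few blocks are marked.* Condition on the past at the start of a parent block. The sets $\mathcal C_I$ of its children are then i.i.d., and Lemma 15 gives $\mathbb E|\mathcal C_I|\le\Lambda_j$. By (F2), the marked children yield a strictly increasing selection from these sets. By Lemma 16, the expected fraction of marked children is at most $5\sqrt{\Lambda_j/n_j}\le\eta/d$. Summing over $j=0,\dots,d-1$, the marked blocks cover at most $\eta K$ level-0 blocks in expectation.

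*Every light update lies in a marked block.* Consider a $\delta$-light update that produces $S'$. Let $I_0\subset\dots\subset I_d$ be the blocks that contain it, and let $B$ be a basis of $S'$. Give each element of $B$ the time of its latest insertion, or time $0$ if it has been cached from the start.

By (F2) and (F3), $B$ contains the example just inserted, whose time lies in $I_0$. At most $d-1$ other elements remain. Hence one of the $d$ disjoint sets $I_{j+1}\setminus I_j$ contains none of the insertion times. Fix such a $j$, and let $S_0$ be the cache at the start of $I_{j+1}$. Then $B=B_0\cup G$, where $B_0\subseteq S_0$ and the elements of $G$ arrived during $I_j$.

Under a bounded rule, take $O=B_0$. Under the keep-all rule, take $O=S_0$, so that $B\subseteq O\cup G\subseteq S'$. In both cases $O\in\mathcal O(S_0)$ and $w(O\cup G)=w(S')$. Thus $p_H(O\cup G)\le\delta$ and $v(S')\in\mathcal C_{I_j}$, so $I_j$ is marked. ∎

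## A.2 Proof of Lemma 5

Let $S''$ be obtained from $S$ by at least one update with examples in $H$, and let $B$ be a basis of $S''$. By (F2) and (F3), $B$ contains some $z\in V(S)$. Since $S\cap V(S)=\emptyset$, this example was inserted later, and so $z\in H$. Thus $B$ meets $W$.

The set $W\subseteq H$ is disjoint from the $d-r$ sets that certify the rank of $(S,H)$. Every such $B$ therefore meets $d-r+1$ fixed disjoint subsets of $Z\setminus(H\setminus W)$. At least one such $B$ exists because $W\neq\emptyset$, so $|B|\le d$ forces $r\ge1$. Every cache reachable from $(S',H\setminus W)$ is one of the caches $S''$, which gives the rank bound. ∎

## A.3 Proof of Theorem 6

Let $\tau_\varepsilon$ be the first time at which the $H$-process has $p_H\le\varepsilon$. We prove by induction on $r$ that there is $c_r=c_r(d,m,\kappa)$ with
$$\mathbb E[\tau_\varepsilon]\le c_r/\varepsilon\quad\text{for all }\varepsilon>0\text{ and all }(S,H)\text{ of rank at most }r.\tag{3}$$
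By Lemma 5 we may take $c_0=0$. For $r\ge1$, put
$$q:=\lceil4c_{r-1}\rceil+1,\qquad\eta:=\frac{\kappa}{72q},\qquad K:=K(d,m,\eta),\qquad c_r:=\frac2\kappa+K.$$

**One halving.** Suppose first that $\varepsilon<p_H(S)\le2\varepsilon$, and let $W:=V(S)\cap H$. The first update takes expected time at most $1/(\kappa\varepsilon)$. Call a cache $S'$ *anchored* if it is obtained from $S$ by one or more updates in $H$. By Lemma 5, $(S',H\setminus W)$ then has rank at most $r-1$. Set
$$\delta:=8q\varepsilon,\qquad\Delta:=\frac1{8\varepsilon}=\frac q\delta.$$

Start the $H$-process and the $(H\setminus W)$-process from the same anchored cache, with the same arrivals and acceptance coins. They agree until the first arrival in $W$. That arrival occurs within time $\Delta$ with probability at most $2\varepsilon\Delta=1/4$.

By induction, the second process reaches $p_{H\setminus W}\le\delta-2\varepsilon$ in expected time at most $c_{r-1}/(\delta-2\varepsilon)\le\Delta/4$. It therefore does so within time $\Delta$ with probability at least $3/4$. Since $p_H\le p_{H\setminus W}+2\varepsilon$, from every anchored cache we have
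$$\Pr(\text{the $H$-process has }p_H\le\delta\text{ at some time in }[0,\Delta])\ge1/2.\tag{4}$$

Now run the $H$-process from an anchored cache for $K$ rounds, each of length $2\Delta$. If a round starts before $\tau_\varepsilon$, the update rate at its start exceeds $\kappa\varepsilon$. An update then occurs in its first half with probability at least $1-e^{-\kappa/8}\ge\kappa/9$. Apply (4) from the cache produced by the first such update. It follows that the round contains a $\delta$-light update with conditional probability at least $\kappa/18$.

The $K$ rounds consist of $2qK$ intervals of length $1/\delta$. Applying Lemma 3 to $2q$ consecutive groups of $K$ intervals gives
$$K\cdot\frac\kappa{18}\cdot\Pr(\tau_\varepsilon>2K\Delta)\le2q\eta K.$$
Hence $\Pr(\tau_\varepsilon>2K\Delta)\le1/2$. All later caches are anchored too, so the Markov property yields
$$\mathbb E[\tau_\varepsilon]\le4K\Delta=\frac K{2\varepsilon}\quad\text{from every anchored cache}.\tag{5}$$
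Including the first update, the halving takes expected time at most $c_r/(2\varepsilon)$.

**All scales.** For $\varepsilon\ge1$, (3) is trivial. Otherwise let $\varepsilon_j:=2^j\varepsilon$ and $J:=\lceil\log_2(1/\varepsilon)\rceil$, so that $\tau_{\varepsilon_J}=0$. For $j=J-1,\dots,0$, *phase $j$* runs from $\tau_{\varepsilon_{j+1}}$ to $\tau_{\varepsilon_j}$. Each phase is either empty or a halving. Their total expected length is at most $\sum_{j\ge0}c_r/(2\varepsilon_j)=c_r/\varepsilon$, which proves (3).

Finally, take $H=Z$ and $r=d$. The waiting times between arrivals have mean one and are independent of the examples and coins. Thus $\mathbb E[N_\varepsilon]=\mathbb E[\tau_\varepsilon]$, and $C_1=c_d$ works. ∎

## A.4 Proof of Theorem 7

Fix $\varepsilon$. Over all pairs of rank at most $r$, let $A_r$ be the supremum of the expected number of updates up to $\tau_\varepsilon$. Let $M_r$ be the corresponding supremum up to time $1/\varepsilon$. Both are finite, by (3) and because arrivals have rate one. Also $A_0=0$.

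With probability at least $1/e$, no update occurs in $(\tau_\varepsilon,\tau_\varepsilon+1/\varepsilon]$. If one does occur, we restart the count from it. This gives $M_r\le A_r+(1-1/e)(1+M_r)$, and hence
$$M_r\le3(A_r+1).\tag{6}$$

Let $r\ge1$, and consider a nonempty phase $j$ of §A.3, with its set $W$. After its first update, divide time into windows of length $1/\varepsilon_j\le1/\varepsilon$. By (5), the expected number of windows that start before the phase ends is at most $1+K/2\le c_r/2$.

Condition on the past at the start of a window, and cut the window at the arrivals in $W$. There are at most two such arrivals in expectation. Each resulting piece starts at a stopping time from an anchored cache. Until its end, it agrees with an $(H\setminus W)$-process of rank at most $r-1$. By the strong Markov property, the window contains at most $2+3M_{r-1}$ updates in expectation.

Using (6) and $c_r\ge2$, the expected number of updates in the phase is at most
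$$1+\frac{c_r}2(2+3M_{r-1})\le6c_r(A_{r-1}+1).$$
There are $J=\lceil\log_2(1/\varepsilon)\rceil\ge1$ phases, so $A_r+1\le7c_rJ(A_{r-1}+1)$. The theorem follows with $C_2=\prod_{r=1}^d7c_r$. ∎

## A.5 Proofs of Corollaries 10, 11 and 12

*Proof of Corollary 10.* Let $M\le N$ be the supremum, over initial caches, of the expected number of updates in $N$ examples. Once $p(S)\le1/(2N)$, the next $N$ examples cause an update with probability at most $1/2$. By Theorem 7,
$$M\le C_2\lceil\log_2(2N)\rceil^d+\tfrac12(1+M).\qquad∎$$

*Proof of Corollary 11.* From any cache, reaching $p(S)\le1/(2L)$ takes at most $2C_1L$ examples in expectation. The next $L$ examples then cause no update with probability at least $1/2$. Repeating this trial shows that the number $N$ of examples drawn satisfies $\mathbb E[N]\le2(2C_1+1)L$.

Suppose that the run enters a cache with violation probability $p>\varepsilon$. It stops there with probability $s=(1-p)^L$, and it spends $(1-s)/p$ examples there in expectation. Since $L\varepsilon\ge1$, the ratio of these two quantities is
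$$\frac{ps}{1-s}\le2pe^{-pL}\le2\varepsilon e^{-\varepsilon L}.$$
Summing over the visited caches, the failure probability is at most
$$2\varepsilon e^{-\varepsilon L}\,\mathbb E[N]\le4(2C_1+1)e^{-\varepsilon L/2}\le\beta.\qquad∎$$

*Proof of Corollary 12.* Let $\mu$ be uniform on $[n]$. Take $C_i=\{w:A_{:i}^\top w\le c_i\}$ and $f(w)=-b^\top w+\frac\lambda2\|w\|_2^2$. The constraints are jointly feasible by linear programming duality.

For a feasible simplex basis $B$, put $y_B:=A_B^{-\top}c_B$. By nondegeneracy, for small $\lambda>0$ we have $A_B^{-1}(b-\lambda y_B)>0$ for all feasible bases at once. These vectors are KKT multipliers, so $w(B)=y_B$. Hence $V(B)$ is the set of variables with negative reduced cost.

Suppose that $i$ enters and the next basis is $B'$. The leaving variable has positive reduced cost at $B'$, so (F1) gives $w(B\cup\{i\})=w(B')$. Pivoting is therefore a bounded cache rule with $m=d$. Apply Theorem 7 with $\varepsilon=1/(2n)$. ∎

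## A.6 Proof of Theorem 13

**Construction.** Let $b:=\lfloor\log_2(1/\varepsilon)/(2d)\rfloor\ge2$. Consider the words of length at most $d$ over $[b]$ in dictionary order $\prec$, in which a word precedes its extensions. For a nonempty word $\sigma$, its parent $\sigma^-$ is obtained by deleting the last letter.

Put $h(\emptyset):=1$, and let $R_l$ be the maximum of $h$ over words of length $l$. The first word of length $l$ has $h=1$. Each later word $\sigma$ of that length has $h(\sigma):=R_{l-1}h(\sigma')+1$, where $\sigma'$ is the previous word of that length.

The variables are $u_1,\dots,u_d$, and $u_0:=1$. The constraints of *level* $l$ are the *base constraint* $u_l\ge0$ and, for each word $\sigma$ of length $l$,
$$u_l\ge h(\sigma)\,\bigl(u_{l-1}-h(\sigma^-)+1\bigr).\tag{7}$$

Substitute $w_l=u_l+s_l$, choosing $s_1,\dots,s_d>0$ successively large enough. Each constraint then has the form $w_l\ge\alpha+\gamma w_{l-1}$ with $\alpha>0$ and $\gamma\ge0$, where $\gamma=0$ for $l=1$. Dividing by $\alpha$ gives an SVM constraint $\langle z,w\rangle\ge1$. The system is triangular, so it is feasible.

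Give a word of length $l$ with last letter $i$ the weight $2^{-(d-l)b-i}$. The words have total weight less than $b^d$. Give each base constraint the weight $b^d$, and let $\mu$ be proportional to the weights. The total weight is less than $(d+1)b^d\le2^{bd}$, so every example has probability greater than $4^{-bd}\ge\varepsilon$. The run therefore continues until there is no violator. By (F2) it makes finitely many updates.

**The solutions.** While the cache contains only base constraints, none of them can be evicted and all the missing ones are violated. The first $d$ updates therefore insert the base constraints with probability at least $\prod_{k=1}^d\frac k{k+1}=\frac1{d+1}$. We condition on this event.

A cache with a constraint at every level has a coordinatewise least feasible point. It is found by setting $u_1,u_2,\dots$ in turn to the largest cached right-hand side of their level. This point has $w>0$, so it is the SVM solution.

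Eviction cannot empty a level $l$, because $w_l$ could then be decreased. The description therefore remains valid throughout the run. In particular, $u$ starts at $0$ and never decreases.

Let $\pi$ be the $\prec$-largest word inserted so far, initially $\emptyset$. We claim that
$$u_{|\sigma|}=h(\sigma)\ \text{ for every prefix $\sigma$ of }\pi,\qquad u_{|\sigma|}\le h(\sigma)-1\ \text{ for every }\sigma\succ\pi.\tag{8}$$
The parent of a word $\sigma\succ\pi$ either is a prefix of $\pi$ or follows $\pi$. So (7), (8) and $u\ge0$ imply that
$$\text{a word }\sigma\succ\pi\text{ is violated if and only if }\sigma^-\text{ is a prefix of }\pi.\tag{9}$$

We prove the upper bounds in (8) by induction on $l=|\sigma|$. In both cases the hypothesis for $\sigma^-$ gives $u_{l-1}\le h(\sigma^-)\le R_{l-1}$. Every cached word $\sigma'\ne\sigma$ of length $l$ precedes $\sigma$, so its right-hand side is at most $h(\sigma')R_{l-1}\le h(\sigma)-1$. The base constraint obeys the same bound. The word $\sigma$ itself can be cached only in the prefix case, and its right-hand side is at most $h(\sigma)$.

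The lower bounds in (8) follow by induction on time. By (9), each new value of $\pi$ is a child of a prefix of the old one. Its insertion therefore forces $u_{|\pi|}\ge h(\pi)$, and $u$ never decreases.

**Counting updates.** Say that $\sigma$ is *visited* if $\pi=\sigma$ at some time. Suppose that $\sigma^-$ has just been visited. Let $D$ consist of $\sigma$, its later siblings, and the later siblings of its ancestors. By (9), as long as $\pi\prec\sigma$, the violated words that do not precede $\sigma$ are exactly those in $D$.

One member of $D$ is eventually inserted, and the first such member is distributed in proportion to its weight. The weights in $D$ are distinct powers of two, and $\sigma$ has the largest. Thus $\sigma$ is visited with conditional probability at least $1/2$.

Each of the $b^d$ words of length $d$ is therefore visited with probability at least $2^{-d}$. Removing the conditioning gives $\mathbb E[T_\varepsilon]\ge(b/2)^d/(d+1)$. Finally, $b\ge\log_2(1/\varepsilon)/(4d)$. ∎

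## A.7 Proof of Proposition 14

For $0\le t\le n+1$ and a large $M$, define $x_t:=(-3)^t$ and
$$z_*:=(M^{-2},0,0),\qquad z_t:=\frac{2}{7x_t^2}\left(\frac{x_t^2/2-M}{M^2},\,2x_t,\,1\right),\qquad w_t:=(M^2,\,x_t,\,x_t^2+M).$$
The $n$ examples are $z_2,\dots,z_{n+1}$, and the initial cache is $\{z_*,z_0,z_1\}$. We have $\langle z_*,w_s\rangle=1$. With $\rho=(-3)^{s-t}$,
$$\langle z_t,w_s\rangle=1+\tfrac27(\rho-1)(\rho+3).$$
This exceeds $1$ for $t\le s-2$ and equals $1$ for $t\in\{s-1,s\}$. It is negative for $t=s+1$ and positive for $t\ge s+2$. In particular, $w_{n+1}$ satisfies every constraint.

For $s\ge1$ and $Y:=x_s^2+M$,
$$(x_s,Y)=\tfrac{6Y-3}8\,(2x_{s-1},1)+\tfrac{2Y+3}8\,(2x_s,1).$$
The corresponding positive combination of $z_{s-1}$ and $z_s$ has a first coordinate that stays bounded as $M\to\infty$. For large $M$, therefore, $w_s$ is a strictly positive combination of $z_*,z_{s-1},z_s$.

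These three vectors are linearly independent, and they are the only tight constraints at $w_s$. By the KKT conditions, $w_s$ is their SVM solution, and every cache with solution $w_s$ contains them.

At $w_s$ with $s\le n$, the example $z_{s+1}$ is the only misclassified one, and so it also has the largest hinge loss. Inserting it gives $w_{s+1}$, by (F1). Both selection rules thus pass through $w_1,\dots,w_{n+1}$. ∎
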